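# Distributed Load Balancing: The Logarithmic Factors Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds are needed to split the load of sources among neighboring workers in a bipartite graph with $n$ nodes and maximum degree $d$. Ahmadian, Liu, Peng and Zadimoghaddam approximate the minimum maximum load within $1+\epsilon$ in $O(\log n\log(d/\epsilon)/\epsilon^2)$ rounds. Their lower bound applies only to proportional allocation with small steps.

We show that the product of the two logarithms is needed by every *symmetric* algorithm, meaning a deterministic algorithm without identifiers or port numbers, even with unbounded messages and global aggregation. For $d\ge \mathrm{poly}(\log n/\epsilon)$, such algorithms need $\Omega\big(\frac{\log n\log d}{\epsilon\log(\log n/\epsilon)}\big)$ rounds.

The same construction gives lower bounds for *arbitrary* randomized LOCAL algorithms. For $p\ge20$ and $d\ge\mathrm{poly}(p)$, a constant approximation of the $\ell_p$ norm of the loads needs $\Omega\big(\frac{p\log d}{\log(p\log d)}\big)$ rounds. An analogous bound holds for the average load of the busiest workers. For constant approximation ratios, a simple algorithm matches each of these bounds up to factors polylogarithmic in the bound itself.

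**Keywords and phrases** Load balancing, Distributed algorithms, Lower bounds, Color refinement

## 1 Introduction

A replicated service must decide how to divide each stream of requests among the machines that can answer it. The decision is usually made by a feedback loop in which machines report their load and traffic is shifted in response. The number of iterations determines how long machines stay overloaded, so it is important to know how small this number can be.

Ahmadian, Liu, Peng and Zadimoghaddam [2] model the task by a bipartite graph of sources and workers. Each source splits one unit of load among its neighbors, and the cost is a symmetric, convex, non-decreasing function of the workers' loads. They obtain a nearly optimal allocation in $O(\log n\log^2 d/\epsilon^3)$ rounds, and in $O(\log n\log(d/\epsilon)/\epsilon^2)$ rounds when the cost is the maximum load.

The two logarithms have different origins. Load may have to be pushed through $\log n/\epsilon$ layers of the graph, and a source needs about $\log d$ doublings to concentrate on one of its $d$ edges. One might hope to overlap these processes and pay for their sum. The example in [2, Appendix B] excludes this only when weights change by a factor of at most $1+\epsilon$ per round, and [2, Remark 23] raises the possibility of adaptive step sizes.

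We show that no step-size rule turns the product into a sum. Neither does momentum, or any other deterministic method that treats nodes and edges alike. We call such algorithms *symmetric* (Definition 4).

▶ **Theorem 1** (Informal). *If $\mathrm{poly}(\log n/\epsilon)\le d\le n$, every symmetric algorithm that approximates the maximum load within $1+\epsilon$ needs*
$$\Omega\left(\frac{\log n\,\log d}{\epsilon\,\log(\log n/\epsilon)}\right)$$
*rounds, even if it is designed for the particular input graph.*

For the maximum load, some restriction on the algorithm is necessary (Remark 7). For objectives whose complexity does not grow with $n$, we obtain the product in the full LOCAL model. Let $\mathrm{Top}_\delta$ denote the average load of the busiest $\delta$ fraction of the workers.

▶ **Theorem 2** (Informal). *The following hold for randomized LOCAL algorithms with identifiers.*

- *For $p\ge20$ and $d\ge\mathrm{poly}(p)$, a constant approximation of the $\ell_p$ norm needs $\Omega\big(\frac{p\log d}{\log(p\log d)}\big)$ rounds.*
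- *In terms of $n$, it needs $\Omega\big(\sqrt{p\log n/\log\log n}\big)$ rounds when $20\le p\le c\log n/\log\log n$, for a constant $c>0$.*
- *For $\epsilon\le1/2$, $\delta\le\epsilon^{10}$ and $d\ge\mathrm{poly}(\log(1/\delta)/\epsilon)$, a $(1+\epsilon)$-approximation of $\mathrm{Top}_\delta$ needs $\Omega(Q/\log Q)$ rounds, where $Q=\log(1/\delta)\log d/\epsilon$.*

For constant $\epsilon$, little room is left.

▶ **Theorem 3** (Informal). *For constant $\epsilon$, a symmetric algorithm that exchanges real numbers between neighbors computes a $(1+\epsilon)$-approximate solution in $O(B\log d\log\log d)$ rounds. Here $B=p$ for the $\ell_p$ norm, $B=\log(1/\delta)$ for $\mathrm{Top}_\delta$, and $B=\log n$ for all symmetric, convex, non-decreasing objectives at once.*

### 1.1 Related work

The algorithms of [2] build on proportional allocation [1]. Bernstein, Gupta and Wang [5] recently obtained polylogarithmic bounds for the maximum load on unrelated machines, and they list [2] as the state of the art in our setting. Integral assignments are studied in [3, 9], and [9] gives an $\Omega(\log n/\log\log n)$ lower bound for polylogarithmic approximations. We know of no earlier lower bound for load balancing that multiplies the two logarithms, apart from the step-size argument of [2].

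The closest technique is that of Kuhn, Moscibroda and Wattenhofer [12], simplified by Coupette and Lenzen [7]. It shows that approximate matching and vertex cover need $\Omega(\min\{\log d/\log\log d,\sqrt{\log n/\log\log n}\})$ rounds. The dependence on $d$ is tight for constant-factor matching [4], so a reduction from that problem cannot give Theorem 2 for large $p$.

We borrow two ideas from [7, 12]: hiding differences in degree by adding a few high-degree nodes, and passing to a lift of high girth. The geometrically growing layers come from [2, Appendix B]. Our contribution is a way to run many hiding constructions one after another while their degrees only add.

Symmetric algorithms are close to the multiset-broadcast model of [10], and they include message-passing graph neural networks. Their connection to color refinement is well known [14]. Color refinement can take linearly many rounds to stabilize [11]. Here we need it to be slow even at finding an approximate solution.

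### 1.2 Technical Overview

Start with a graph in which every worker has $\lambda>1$ times the degree of every source. Splitting uniformly gives load $\lambda$. We arrange that certain sources have a private worker, reached by a small fraction of their edges. The goal is to keep these edges indistinguishable from the others for a long time.

Such a graph has more sources than workers, so we *mark* the sources that still need a worker. A *phase* gives them new workers, which exposes the marks through the degrees. The phase then hides the degrees by $k$ padding steps. Each step delays all information by one round, at the price of a larger degree on the new edges. Finally, the phase adds marked sources until the graph is biregular again.

This last step is what lets us repeat. In a biregular graph the old edges reveal nothing by themselves, so the next phase has to pad only its own edges, starting again from small degrees. Each phase therefore adds about $k$ rounds of delay, multiplies the size by about $\lambda$, and increases the source degree only additively. There is room for about $\log_\lambda n$ phases, with $k$ close to $\log d$.

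One difficulty remains. A padding step multiplies degrees by the number of nodes, so we can afford it only on small graphs. We therefore run a limited number of phases on a small gadget, and attach a copy of the gadget to every source of the large graph. Marked and unmarked sources get two versions of the gadget that differ by a degree-preserving switch.

## 2 Preliminary

An instance is a bipartite graph with sources $S$, workers $W$ and no isolated nodes. We write $N_v$ for the neighbors of $v$, and $n_W=|W|$. An *allocation* gives each edge a value $x_{s,w}\ge0$ with $\sum_{w\in N_s}x_{s,w}=1$ for each source $s$. The load of a worker is $L_w=\sum_{s\in N_w}x_{s,w}$.

Following [2], an allocation is *$\alpha$-approximate* for $\Phi$ if $\Phi(L)\le\Phi(\alpha L')$ for every feasible load vector $L'$. For a norm this is the usual ratio. The norm $\mathrm{Top}_\delta(L)$ is the average of the $\lceil\delta n_W\rceil$ largest loads. Logarithms without a base are binary.

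In the LOCAL model, nodes have identifiers, port numbers and random bits, and they exchange unbounded messages with their neighbors. Each source outputs its own split. An algorithm must succeed with probability at least $1/2$ for every choice of identifiers and ports.

▶ **Definition 4** (Symmetric algorithm). *Every node and edge holds a state. Initially the state records only whether its holder is a source, a worker or an edge. A round has two parts:*

1. *Each edge updates its state from its own state and those of its endpoints.*
2. *Each node updates its state from its own state, the multiset of states of its edges, and the multiset of states of all nodes.*

*The output $x_{s,w}$ is a function of the final states of the edge and its endpoints. All rules are deterministic and common to all nodes or edges. They are otherwise arbitrary, and may depend on the round and on the input graph.*

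Both algorithms of [2] are symmetric, including the global stopping test of the algorithm for the maximum load. Each of their iterations takes a constant number of rounds.

We construct multigraphs first and make them simple at the end. Edges are always counted with multiplicity.

▶ **Definition 5** (Color refinement). *In a multigraph with colored nodes, write $u\equiv_0v$ if $u$ and $v$ have the same color. Write $u\equiv_{t+1}v$ if $u\equiv_tv$ and the two nodes have equally many edges into each class of $\equiv_t$. Unless stated otherwise, the colors are "source" and "worker".*

▶ **Lemma 6.** *If a symmetric algorithm runs for at most $T$ rounds, and $w\equiv_Tw'$ are neighbors of $s$, then $x_{s,w}=x_{s,w'}$.*

**Proof.** By induction, after $t$ rounds the state of a node depends only on its $\equiv_t$ class, and the state of an edge depends only on the $\equiv_t$ classes of its endpoints. ◀

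▶ Remark 7. Theorem 1 does not extend to the full LOCAL model, because of a standard averaging argument [12]. In $O(\log n/\epsilon)$ rounds one can form random clusters of radius $O(\log n/\epsilon)$ so that each source shares a cluster with all its neighbors with probability at least $1-\epsilon$ [13]. Each cluster allocates these sources optimally. Averaging $O(\log n/\epsilon^2)$ parallel repetitions and rescaling gives maximum load $(1+O(\epsilon))\mathsf{OPT}$ with high probability.

## 3 Construction

The construction takes a real $\lambda>1$ and integers $r,J\ge1$, $k\ge6$ and $K$. With $\gamma=\min\{\lambda-1,1\}$, we require
$$K\ \ge\ \max\{100,\ \lambda^r,\ 1/\gamma,\ r,\ J,\ k\}.\tag{1}$$
A phase has $k$ padding steps, a gadget has $r$ phases, and gadgets are inserted $J$ times. Set
$$b=K^8,\qquad a=\lfloor\lambda b\rfloor,\qquad M=K^2a,\qquad Z=K^{14},\qquad D=Z^{k+2},\qquad \rho=14\lambda^r/\gamma .$$
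By (1) we have $a\ge b+K^7-1$ and $\rho\le14K^2\le K^3/2$. Hence
$$b+rJ\le a\le K^9,\qquad \rho M\le aK^5/2\le Z/2.\tag{2}$$

▶ **Definition 8.** *For $0\le i\le rJ$, a level-$i$ graph is a bipartite multigraph in which every source has degree $(b+i)D$, every worker has degree $aD$, and some sources are marked. Its colors are "marked source", "unmarked source" and "worker".*

**Phases.** During a phase, each worker is either *main* or *auxiliary*. For a source or auxiliary worker $v$, let $\mathrm{aux}(v)$ count the edges at $v$ whose worker end is auxiliary. We use three terms.

- A *block* consists of $a$ sources and $b+i$ main workers, with $D$ edges between each source and each worker.
- A *batch* is a block in which each source also has one edge to a new private auxiliary worker.
- To *spread* $t$ edges over nodes $v_0,\dots,v_{y-1}$ is to give $\lfloor(t+j)/y\rfloor$ of them to $v_j$. These numbers sum to $t$, and each is at most $t/y+1$.

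---

**Algorithm 1** PHASE

**Input:** a level-$i$ graph whose number of sources is a multiple of $a$. All its workers are declared main.

1. **Serve.** Let $y$ be the number of marked sources. Add $y$ auxiliary *serving* workers, join each to every marked source by one edge, and erase the marks. Add a batch with a distinguished source $z_0$, an auxiliary worker $h_0$, and $y^2$ edges between $z_0$ and $h_0$.
2. **Pad.** For $j=1,\dots,k$:
   - Add a batch with a distinguished source $z_j$, and an auxiliary worker $h_j$.
   - Join each previously present source $s$ to $h_j$ by $Z^{j+1}-\mathrm{aux}(s)$ edges.
   - Join each previously present auxiliary worker $w$ to $z_j$ by $Z^{j+1}-\mathrm{aux}(w)$ edges.
3. **Close.** Add $K^5$ auxiliary workers. From every source $s$, spread $D-\mathrm{aux}(s)$ edges over them.
4. **Mask.** Let $m$ be the number of sources.
   - Add between $1$ and $b+i+1$ isolated auxiliary workers, so that the number $\nu$ of auxiliary workers satisfies $\nu\equiv m/a\pmod{b+i+1}$. Call one of the added workers $w^\circ$.
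   - Add $y'=(a\nu-m)/(b+i+1)$ marked sources. From every auxiliary worker $w\ne w^\circ$, spread $aD-\mathrm{aux}(w)$ edges over them.
   - Join each marked source to $w^\circ$ by enough edges to make its degree $(b+i+1)D$.

---

**Gadgets.** Suppose $i+r\le rJ$. Take $M/a$ disjoint blocks and mark all their sources. We call these $M$ sources *terminals* and the workers of these blocks *external*. The gadget $P$ at level $i$ is the result of applying PHASE $r$ times to this graph.

The *switched* gadget $P'$ differs from $P$ only in edges created by the first Serve step. Remove the $M^2$ edges between the terminals and the serving workers, and the $M^2$ edges between $z_0$ and $h_0$. Then join each terminal to $h_0$ by $M$ edges, and each serving worker to $z_0$ by $M$ edges. No degree changes.

**The base graph.** The level-$0$ graph $H_0$ has the following edges, each with multiplicity $D$.

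- There are $b$ disjoint complete bipartite graphs, each with $a$ unmarked sources and $b-1$ workers. Let $A_0$ and $U_0$ be the sets of these sources and workers.
- Each source of $A_0$ is joined to a private worker.
- The $ab$ private workers are split into $a$ groups of size $b$. Each group is completely joined to its own $a-1$ marked sources.

---

**Algorithm 2** HARD INSTANCE

1. For $j=1,\dots,J$, form $H_j$ from $H=H_{j-1}$, using the gadgets at level $(j-1)r$:
   - Take $M$ disjoint copies of $H$ with the marks erased. Write $(v,\ell)$ for the $\ell$-th copy of $v$.
   - For each source $s$ of $H$, take a fresh copy of $P$ if $s$ is marked in $H$, and of $P'$ otherwise. Delete its external workers and identify its $\ell$-th terminal with $(s,\ell)$. Its other nodes keep their marks.
2. Delete the marked sources of $H_J$, then delete isolated workers, and return the result $G$.

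---

## 4 Analysis

The formal version of Theorem 1 covers large approximation ratios as well.

▶ **Theorem 9.** *There is an absolute constant $C$ with the following property. Let $\alpha>1$, $n\ge2$ and $\kappa=\alpha\log n/\min\{\alpha-1,1\}$, and suppose $\kappa^C\le d\le n$. There is a simple graph with at most $n$ nodes and maximum degree at most $d$ on which every symmetric algorithm needs*
$$\Omega(\log_\alpha n\cdot\log_\kappa d)$$
*rounds to compute an $\alpha$-approximation of the maximum load.*

All our lower bounds follow from the next lemma.

▶ **Lemma 10.** *Assume (1) and let $T=Jr(k-3)$. The multigraph $G$ has at most $K^{33J}$ nodes and maximum degree at most $K^{21k}$. It has a set $A$ of sources and a set $Y$ of workers such that:*

1. *Some matching covers all sources of $G$.*
2. *$|A|\ge K$, $\ |V(G)|\le4\lambda\rho^J|A|$, and $|Y|\le(1+1/K)|A|/\lambda$.*
3. *Each $s\in A$ has $bD$ edges whose worker ends lie in a single class of $\equiv_T$. Exactly $D$ of these edges end outside $Y$, and all other edges of $s$ end in $Y$.*

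Section 4.1 checks that the gadget is small and well defined. Section 4.2 shows that it delays color refinement. Section 4.3 adds up the delays and proves Lemma 10 and Theorem 9.

### 4.1 Basic Observations

The numbers of nodes added by PHASE do not depend on the edge multiplicities, so we bound them first.

▶ **Lemma 11.** *The gadget has at most $\rho M$ nodes, and in each of its phases $y'$ is a positive multiple of $a$.*

**Proof.** Let $\nu_j$ and $y_j$ be the values of $\nu$ and $y'$ in phase $j$, and let $y_0=M$. We use induction on $j$. By (2),
$$\nu_j\le y_{j-1}+(k+1)(a+1)+K^5+a\le y_{j-1}+2Ka,\qquad y_j\le a\nu_j/b\le\lambda\nu_j.$$
It follows that $\nu_j\le\lambda^{j-1}(M+2jKa)\le3M\lambda^{j-1}$.

The blocks added in a phase contain at most $2a(k+1)\le M$ nodes, so phase $j$ adds at most $7M\lambda^j$ nodes. We start with at most $2M$ nodes. The total therefore never exceeds
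$$7M\sum_{j=0}^r\lambda^j\le7M\lambda^r\frac{\lambda}{\lambda-1}\le\rho M.$$

In particular $m/a\le K^5/2<\nu$. The congruence in the Mask step then makes $y'$ a positive multiple of $a$. The number of sources remains a multiple of $a$, as the next phase requires. ◀

▶ **Lemma 12.** *In each phase of the gadget, all prescribed numbers of edges are nonnegative, and a level-$i$ graph becomes a level-$(i+1)$ graph.*

**Proof.** There are at most $Z/2$ nodes. After Serve, every value of $\mathrm{aux}$ is at most $y^2+1\le Z^2$. If all values are at most $Z^{j+1}$ before the $j$-th Pad step, that step is well defined and leaves all values at most $(Z/2)Z^{j+1}+1\le Z^{j+2}$. So they are at most $D$ when Close begins.

A worker added by Close gets at most $m(D/K^5+1)\le2mD/K^5\le aD$ edges, by (2). After Close, every source has $\mathrm{aux}(s)=D$ and degree $(b+i+1)D$. Main workers still have degree $aD$.

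In the Mask step, the auxiliary workers together need
$$\nu aD-mD=y'(b+i+1)D$$
more edges to reach degree $aD$. Of these, $aD$ are needed at $w^\circ$. Spreading thus gives each marked source at most $(b+i+1)D-aD/y'+\nu$ edges. This is at most $(b+i+1)D$, since $\nu y'\le Z^2\le aD$. The edges still missing at the marked sources number exactly $aD$, which becomes the degree of $w^\circ$. ◀

▶ **Lemma 13.** *The gadgets have the following properties.*

- *In $P$, some matching avoids the external workers and covers all unmarked sources.*
- *In $P'$, some matching avoids the external workers and covers exactly the unmarked sources that are not terminals.*
- *In $P'$, the terminals together have at most $2K^6$ neighbors that are not external.*

**Proof.** Match the sources of batches to their private workers. Match the sources that are marked at the start of a phase to the serving workers of that phase. This proves the first claim. The switch destroys only the matching edges at the terminals, which proves the second.

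In $P'$, a non-external neighbor of a terminal is one of the workers $h_j$ or was added by a Close step. There are at most $r(k+1+K^5)\le2K^6$ such workers. ◀

### 4.2 Delaying color refinement

Call a sequence of colorings $\psi_0,\psi_1,\dots$ *consistent* if nodes with the same $\psi_{j+1}$ color have the same $\psi_j$ color and equally many edges into each $\psi_j$ class.

▶ **Lemma 14.** *Let $\psi_0,\psi_1,\dots$ be consistent. If $\psi_0(u)=\psi_0(v)$ always implies $u\equiv_\tau v$, then $\psi_j(u)=\psi_j(v)$ implies $u\equiv_{\tau+j}v$.*

**Proof.** If the claim holds for $j$, every class of $\equiv_{\tau+j}$ is a union of $\psi_j$ classes. Consistency then gives the claim for $j+1$. ◀

The next lemma describes the effect of attaching new nodes to a graph.

▶ **Lemma 15.** *Let $F$ be an induced sub-multigraph of $F'$, each with its own coloring. Suppose that nodes with $u\equiv_1v$ in $F$ have the same color in $F'$ and equally many edges to each node outside $F$. Then the following hold for all nodes $u,v$ of $F$ and all $t\ge0$.*

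(a) *If $u\equiv_{t+1}v$ in $F$, then $u\equiv_tv$ in $F'$.*

(b) *Suppose also that any two nodes with the same color in $F$ are $\equiv_1$-equivalent in $F'$. If $u\equiv_tv$ in $F$, then $u\equiv_{t+1}v$ in $F'$.*

**Proof.** Let $\psi_j$ color the nodes of $F$ by their $\equiv_j$ class in $F$, and give each remaining node a color of its own. The hypothesis makes this sequence consistent on $F'$. For (a), apply Lemma 14 to $\psi_1,\psi_2,\dots$ with $\tau=0$. For (b), apply it to $\psi_0,\psi_1,\dots$ with $\tau=1$. ◀

From the end of Serve to the end of Close, we use the colors "source", "main worker" and "auxiliary worker". Between phases we use the colors of Definition 8. Let $P_0$ be the graph just after the first Serve step of the gadget, and from now on let $\tau=r(k-3)$.

▶ **Lemma 16.** *Nodes with the same color in $P_0$ are $\equiv_\tau$-equivalent in $P$.*

**Proof.** Every edge added in a step has an endpoint that is new in that step. The number of edges from an old node $v$ to a given new node depends only on the color of $v$ and on $\mathrm{aux}(v)$. Both are determined by the $\equiv_1$ class of $v$, and so is its new color. Lemma 15(a) therefore applies to Serve, Close and Mask, and each loses at most one round.

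After the $j$-th Pad step, every old source has $(b+i)D$ edges to main workers and $Z^{j+1}$ edges to auxiliary workers. Every old auxiliary worker has degree $Z^{j+1}$, and every main worker has degree $aD$. Hence Lemma 15(b) applies, and the step gains one round.

Starting from $\equiv_0$ in $P_0$, the first phase gains $k-2$ rounds and each later phase gains $k-3$. ◀

### 4.3 Main Proof

We now show that each insertion adds the delay of the gadget to the delay already present.

▶ **Lemma 17.** *Let $H=H_{j-1}$ be a level-$i$ graph with $i=(j-1)r$, and let $H'=H_j$.*

- *$H'$ is a level-$(i+r)$ graph with at most $\rho M|V(H)|$ nodes.*
- *If a matching covers the unmarked sources of $H$, the same is true of $H'$.*
- *If $u\equiv_tv$ in $H$, then $(u,\ell)\equiv_{t+\tau}(v,\ell)$ in $H'$ for every $\ell$.*

**Proof.** A terminal loses $(b+i)D$ edges to external workers and receives the same number inside a copy of $H$. The first claim thus follows from Lemmas 11 and 12. For the second, match the unmarked sources of $H$ inside every copy of $H$, and use Lemma 13 in every gadget.

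For the third claim, write $(s,z)$ for the copy of a non-terminal gadget node $z$ that is attached to $s$. Define a color-preserving map $\pi:V(H')\to V(P)$ as follows:

- $(s,z)$ goes to $z$;
- a copy $(s,\ell)$ of a source goes to the $\ell$-th terminal;
- every copy $(w,\ell)$ of a worker goes to one fixed external worker.

Let $t\le\tau$ and let $X$ be a class of $\equiv_t$ in $P$. We claim that each node $v$ of $H'$ has as many edges into $\pi^{-1}(X)$ as $\pi(v)$ has into $X$. Only two kinds of edges are not copied exactly from $P$.

- The edges inside copies of $H$ replace the edges between terminals and external workers.
- The edges involved in the switch run, in either version, between the set consisting of the terminals and $z_0$ and the set consisting of the first serving workers and $h_0$.

By Lemma 16, each of the sets just named lies within one class of $\equiv_t$. Moreover, $v$ and $\pi(v)$ have equally many edges of each kind. This proves the claim.

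The pullbacks of $\equiv_0,\dots,\equiv_\tau$ under $\pi$ are therefore consistent on $H'$. By Lemma 14,
$$\pi(u)=\pi(v)\quad\Longrightarrow\quad u\equiv_\tau v\ \text{ in }H'.\tag{3}$$

Every node of $H'$ is a pair $(v,\xi)$, where $v\in V(H)$ and $\xi$ is a copy number or a gadget node. Define
$$\psi_t(v,\xi)=(\text{the }\equiv_t\text{ class of }v\text{ in }H,\ \xi).$$
This sequence is consistent. For edges inside copies of $H$, this is Definition 5. For gadget edges, it holds because equivalent sources of $H$ have the same mark, and hence carry the same version of the gadget.

Nodes with the same $\psi_0$ color have the same image under $\pi$. Now (3) and Lemma 14 give the third claim. ◀

**Proof of Lemma 10.** The graph $H_0$ has at most $4a^2\le K^{19}$ nodes. By Lemma 17 and (2),
$$|V(G)|\le4a^2(\rho M)^J\le K^{19+14J}\le K^{33J}.$$
The maximum degree is at most $aD\le K^{14(k+3)}\le K^{21k}$. The private workers give a matching that covers $A_0$, so Lemma 17 gives property 1.

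The graph $H_J$ contains $M^J$ disjoint copies of $H_0$. Let $A$ consist of all copies of sources in $A_0$. Then $|A|=abM^J\ge K$, and $|V(G)|\le4(a/b)\rho^J|A|\le4\lambda\rho^J|A|$.

Let $Y$ consist of all neighbors of $A$ except the copies of the private workers of $H_0$. Since $a\ge\lambda(b-1)$, the number of copies of workers in $U_0$ is $(b-1)|A|/a\le|A|/\lambda$.

Copies of sources in $A_0$ are never marked, so they always receive switched gadgets. By Lemma 13, an insertion creates at most $2K^6$ new neighbors for every $M$ such copies. Later insertions multiply both numbers by $M$. The remaining workers of $Y$ thus number at most
$$J\cdot\frac{2K^6}{M}|A|\le\frac{|A|}{K^2}\le\frac{|A|}{K\lambda}.$$
This proves property 2.

All workers of $H_0$ have the same color. By $J$ applications of Lemma 17, the workers in any one copy of $H_0$ are $\equiv_T$-equivalent in $H_J$. Each class of each relation $\equiv_t$ in $H_J$ consists either entirely of marked sources or of none. These colorings therefore stay consistent when the marked sources and the isolated workers are deleted. By Lemma 14, the equivalence holds in $G$ as well. The $bD$ edges of $s\in A$ inside its copy of $H_0$ now give property 3. ◀

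It remains to remove parallel edges. An *$N$-lift* replaces each node by $N$ copies, and each edge by a perfect matching between the copies of its endpoints. Properties 1–3 pass to any lift, with $A$ and $Y$ replaced by their preimages. For property 3, pull back the relations $\equiv_t$ and apply Lemma 14. The following standard fact is proved in Appendix A.

▶ **Lemma 18.** *A bipartite multigraph of maximum degree at most $\Delta$, where $\Delta\ge3$, has a simple $\Delta$-lift. For every $T\ge1$, it has a $\Delta^{O(T)}$-lift of girth greater than $2T+1$.*

**Proof of Theorem 9.** Let $\beta=\min\{\alpha-1,1\}$, and note that $\kappa\ge2$. Choose
$$\lambda=\alpha^2,\quad K=\lceil100\kappa^2\rceil,\quad r=\lfloor\log_\lambda K\rfloor,\quad k=\left\lfloor\frac{\log_Kd}{50}\right\rfloor,\quad J=\left\lfloor\frac{\log_Kn}{70}\right\rfloor.$$
For large enough $C$ we have $d\ge K^{300}$, so $k\ge6$ and $J\ge1$. Also $\lambda\le K\le n$ and $\ln\lambda\ge\beta$, so $1\le r\le\log n/\beta\le K$. The other conditions in (1) are immediate.

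The multigraph $G$ has at most $\sqrt n$ nodes and maximum degree at most $K^{21k}\le\sqrt d$. Its simple lift therefore has at most $n$ nodes. Furthermore,
$$T=Jr(k-3)=\Omega(\log_Kn\cdot\log_\lambda K\cdot\log_Kd)=\Omega(\log_\alpha n\cdot\log_\kappa d).$$

Consider a symmetric algorithm with at most $T$ rounds. By Lemma 6 and property 3, each source in $A$ sends at most $1/b\le1/K$ of its load outside $Y$. Some worker in $Y$ then has load at least
$$\frac{(1-1/K)|A|}{|Y|}\ge\alpha^2\left(1-\frac2K\right)\ge\alpha(1+\beta)\left(1-\frac\beta{50}\right)>\alpha.$$
By property 1, the optimum is at most $1$. ◀

## 5 Lower bounds in the LOCAL model

Identifiers and random bits do not help a source choose between edges when its neighborhood is a tree with isomorphic branches. We therefore pass to a lift of high girth. This increases the number of nodes but preserves the *fraction* of overloaded workers, which is what the next two objectives measure. Below, $C$ is a sufficiently large absolute constant.

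▶ **Theorem 19.** *Let $\alpha\ge2$ and $p\ge20$. Consider a randomized LOCAL algorithm that computes an $\alpha$-approximation of $\|L\|_p$.*

(a) *If $d\ge(\alpha p)^C$, it needs $\Omega\big(\frac{p\log d}{\log(\alpha p\log d)}\big)$ rounds on some graph of maximum degree at most $d$.*

(b) *For each fixed $\alpha$ there is $c>0$ such that, if $n$ is large and $p\le c\log n/\log\log n$, it needs $\Omega\big(\sqrt{p\log n/\log\log n}\big)$ rounds on some graph with at most $n$ nodes.*

▶ **Theorem 20.** *Let $0<\epsilon\le1/2$, $0<\delta\le\epsilon^{10}$ and $d\ge(\log(1/\delta)/\epsilon)^C$. Put $Q=\log(1/\delta)\log d/\epsilon$. A randomized LOCAL algorithm that computes a $(1+\epsilon)$-approximation of $\mathrm{Top}_\delta$ needs $\Omega(Q/\log Q)$ rounds on some graph of maximum degree at most $d$.*

Let $\tilde G$ be a lift of $G$ of girth greater than $2T+1$, as given by Lemma 18. We keep the names $A$ and $Y$ for the lifted sets.

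▶ **Lemma 21.** *If a LOCAL algorithm runs for fewer than $T$ rounds on $\tilde G$, then in some successful execution the total load on $Y$ is at least $(1-3/K)|A|$.*

**Proof.** We may assume that each source always outputs a valid split, since replacing an invalid split by the uniform one does not affect successful executions. Choose identifiers and ports uniformly at random.

For adjacent $u,v$, let $B_t(u,v)$ be the rooted tree of non-backtracking walks of length at most $t$ that start at $v$ and do not first move to $u$. Its isomorphism type is determined by the $\equiv_t$ classes of $u$ and $v$. This follows by induction: the subtrees of the root are the trees $B_{t-1}(v,v')$ for $v'\in N_v\setminus\{u\}$, and those two classes determine the multiset of $\equiv_{t-1}$ classes of the nodes $v'$.

Consequently, if $w\equiv_Tw'$ are neighbors of $s$, an automorphism of the depth-$T$ tree around $s$ exchanges them. It preserves the distribution of everything that $s$ can learn, so $\mathbb E[x_{s,w}]=\mathbb E[x_{s,w'}]$.

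By property 3, the expected load sent from $A$ to workers outside $Y$ is at most $|A|/K$. By Markov's inequality it is at most $3|A|/K$ with probability at least $2/3$. The algorithm succeeds with probability at least $1/2$, so the two events intersect. ◀

**Proof of Theorem 19.** Take $\lambda=\alpha^4\ge16$, $r=1$ and $J=\lfloor p/20\rfloor$. Then $\rho=14\lambda\le\lambda^2$, and $\tilde G$ has at most $\lambda^{2J+2}|A|$ nodes. Property 1 gives $\mathsf{OPT}\le(\lambda^{2J+2}|A|)^{1/p}$.

Suppose the algorithm uses fewer than $T$ rounds. In the execution of Lemma 21, at most $2|A|/\lambda$ workers carry total load at least $|A|/2$. By Hölder's inequality,
$$\|L\|_p\ge\frac\lambda4\left(\frac{2|A|}\lambda\right)^{1/p}>\frac14\,\lambda^{1-(2J+3)/p}\,\mathsf{OPT}\ge\frac{\alpha^3}4\,\mathsf{OPT}\ge\alpha\,\mathsf{OPT},$$
where we used $2J+3\le5J\le p/4$. This contradicts success. Hence $T=\Omega(pk)$ rounds are needed for any $K$ and $k\ge6$ satisfying (1).

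For (a), choose $K=\lceil100\alpha^4p\log d\rceil$ and $k=\lfloor\log_Kd/25\rfloor$. For large $C$ we have $d\ge K^{150}$. Thus $k\ge6$, condition (1) holds, and the maximum degree is at most $K^{21k}\le d$.

For (b), choose $K=\lceil100\alpha^4\log n\rceil$ and $k=\big\lfloor c'\sqrt{\log n/(p\log\log n)}\big\rfloor$. The lift has $K^{33J}K^{O(kT)}=K^{O(pk^2)}$ nodes, which is at most $n$ for a small constant $c'$. Taking $c$ small in terms of $c'$ ensures $k\ge6$ and (1). ◀

**Proof of Theorem 20.** Choose $\lambda=1+2\epsilon$ and
$$r=\left\lfloor\log_\lambda\frac1\epsilon\right\rfloor,\quad J=\left\lfloor\frac{\log(1/\delta)}{10\log(1/\epsilon)}\right\rfloor,\quad K=\left\lceil\frac{100Q}\epsilon\right\rceil,\quad k=\left\lfloor\frac{\log_Kd}{25}\right\rfloor.$$
We have $1\le r\le\epsilon^{-2}$ and $J\ge1$. For large $C$, we also have $k\ge6$ and (1). The maximum degree is at most $d$. Since $rJ=\Omega(\log(1/\delta)/\epsilon)$ and $\log K=O(\log Q)$, we get $T=\Omega(Q/\log Q)$.

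Here $\rho\le7/\epsilon^2\le\epsilon^{-5}$ and $\delta\le\epsilon^{10J}$. Property 2 gives
$$\delta n_W\le4\lambda\epsilon^{5J}|A|\le|A|/4,$$
so $\lceil\delta n_W\rceil\le|A|/2\le|A|/\lambda$. If the algorithm uses fewer than $T$ rounds, the execution of Lemma 21 satisfies
$$\mathrm{Top}_\delta(L)\ge\frac{\sum_{w\in Y}L_w}{\max\{|Y|,\lceil\delta n_W\rceil\}}\ge\lambda\,\frac{1-3/K}{1+1/K}>1+\epsilon.$$
This contradicts success, because the optimum is at most $1$. ◀

## A Missing proof from Section 4

**Proof of Lemma 18.** Let $\Gamma$ be a simple $\Delta$-regular bipartite graph with both sides indexed by $[N]$. Decompose it into perfect matchings $\sigma_1,\dots,\sigma_\Delta:[N]\to[N]$. By König's theorem, the given multigraph has a proper edge coloring with $\Delta$ colors. Lift an edge $(s,w)$ of color $c$ to the edges joining $(s,j)$ and $(w,\sigma_c(j))$, for $j\in[N]$.

Projection to the side and the second coordinate maps this lift to $\Gamma$, and it is injective on the edges at each node. A cycle of the lift, including a pair of parallel edges, thus maps to a closed non-backtracking walk of the same length. So the girth of the lift is at least that of $\Gamma$.

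For the first claim, take $\Gamma$ to be complete bipartite. For the second, recall that for $\Delta,g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ with $\Delta^{O(g)}$ nodes [8]. Take the bipartite double cover of such a graph with $g=2T+2$. ◀

## B Tightness

We prove Theorem 3 with a damped form of proportional allocation. Iterations of this type, and the contraction argument used below, are standard in unbalanced optimal transport [6].

▶ **Theorem 22.** *Let $0<\epsilon\le1$, and let $d\ge3$ be a known bound on the degrees. Put $\Lambda=\ln d\cdot\ln(2\ln d/\epsilon)$. A symmetric algorithm with real-valued messages and no global aggregation computes a $(1+O(\epsilon))$-approximate solution:*

- *for $\|L\|_p$ with $p\ge1$, in $O(p\Lambda/\epsilon)$ rounds;*
- *for $\mathrm{Top}_\delta$ with $\delta\le1/2$, in $O(\log(1/(\epsilon\delta))\,\Lambda/\epsilon^2)$ rounds;*
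- *for all symmetric, convex, non-decreasing objectives at once, in $O(\log(n/\epsilon)\,\Lambda/\epsilon^2)$ rounds.*

**Proof.** In the last two cases set $p=\ln(1/(\epsilon\delta))/\epsilon$, with $\delta=1/n$ in the last case. Let $q=p\ln d/\epsilon\ge p$. Each worker holds a number $g_w$, initially $1$. In an iteration, each source splits its load in proportion to the weights $g_w^{-q}$, and each worker replaces $g_w$ by
$$F(g)_w=(g_w^qL_w)^{\frac1{q+1}}=\Bigg(\sum_{s\in N_w}\frac1{\sum_{w'\in N_s}g_{w'}^{-q}}\Bigg)^{\frac1{q+1}}.$$
After $\lceil(q+1)\ln(2\ln d/\epsilon)\rceil$ iterations, the sources output the split given by the current weights.

The map $F$ is monotone and homogeneous of degree $q/(q+1)$. It therefore contracts $\|\ln g-\ln g'\|_\infty$ by that factor. We have $\ln F(g)-\ln g=(\ln L-\ln g)/(q+1)$, and the initial loads lie in $[1/d,d]$. At the end, then, $e^{-\epsilon}\le L_w/g_w\le e^\epsilon$ for all $w$.

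Let $L^*$ be any feasible load vector. Let $f>0$ be a non-decreasing function such that $f(t)/t^p$ is non-increasing. For a source $s$, put $\mu=\min_{w\in N_s}g_w$. Since $x_{s,w}\le(\mu/g_w)^q$, Jensen's inequality gives
$$\sum_wx_{s,w}f(g_w)\le f(\mu)\Big(\sum_wx_{s,w}(g_w/\mu)^q\Big)^{p/q}\le d^{p/q}f(\mu)=e^\epsilon f(\mu).$$
Under any other split of $s$, the left side is at least $f(\mu)$. Summing over sources and using $g_w\le e^\epsilon L_w$, we obtain
$$\sum_wg_wf(g_w)\le e^{2\epsilon}\sum_wL_w^*f(g_w).\tag{4}$$

For the first case, take $f(t)=t^{p-1}$. Hölder's inequality gives $\|L\|_p\le e^\epsilon\|g\|_p\le e^{3\epsilon}\|L^*\|_p$.

For the other cases, fix an integer $m$ with $\delta n_W\le m\le n_W$, and let $\Sigma_m$ denote the sum of the $m$ largest entries of a vector. We show that $\Sigma_m(L)\le e^{5\epsilon}\Sigma_m(L^*)$. Let $\theta^*$ be the $m$-th largest entry of $L^*$. If $\theta^*=0$, then $\Sigma_m(L^*)$ is the total load and we are done.

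Otherwise let $\theta=e^{3\epsilon}\theta^*$ and $f(t)=\min\{1,(t/\theta)^p\}$. By (4),
$$\sum_w(g_w-e^{-\epsilon}\theta)f(g_w)\le e^{2\epsilon}\sum_w(L^*_w-\theta^*)_+.$$
On the left, a worker with $g_w\ge e^{-\epsilon}\theta$ contributes at least $(g_w-\theta)_+$. Any other worker contributes at least $-\theta e^{-\epsilon p}=-\epsilon\delta\theta$. Therefore
$$\Sigma_m(g)\le m\theta+\sum_w(g_w-\theta)_+\le(1+\epsilon)m\theta+e^{2\epsilon}\sum_w(L_w^*-\theta^*)_+\le e^{4\epsilon}\Sigma_m(L^*).$$
Together with $L_w\le e^\epsilon g_w$, this proves the second case. When $\delta=1/n$ the bound holds for every $m$, so $e^{5\epsilon}L^*$ weakly majorizes $L$. The third case follows because symmetric, convex, non-decreasing functions are monotone under weak majorization [2, Lemma 11]. ◀

▶ Remark 23. Two gaps remain in these results. For the maximum load and for $\mathrm{Top}_\delta$, our lower bounds grow like $1/\epsilon$ and our upper bounds like $1/\epsilon^2$, up to logarithmic factors. Also, Theorem 9 does not cover CONGEST algorithms that use identifiers, port numbers or randomness. By Remark 7, a lower bound for all such algorithms would have to use the limit on message size.
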